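# An elementary proof of the expansions behind tests for the equality of conditional variance functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pardo-Fernández, Jiménez-Gamero and El Ghouch test the equality of $k$ conditional variance functions by comparing two sets of nonparametric residuals. Their main theorem is a uniform expansion, under the null hypothesis and under local alternatives, of the difference between the two empirical distribution functions. We give a self-contained proof in which the only tool beyond Taylor's formula and moment bounds is Bernstein's inequality. Conditioning on rounded errors takes the place of entropy bounds, chaining and estimates for the derivatives of the smoothers. The setting is the original one: a scalar covariate on a compact interval, smooth model functions, undersmoothing, and errors with four moments and a smooth, decaying density. The conditions on the kernel and the bandwidth are slightly weakened. The same lemmas give the companion expansion for empirical characteristic functions, with one sign corrected and no error density required.

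**Key Words:** Bernstein's inequality; conditioning; empirical characteristic function; empirical distribution function; kernel smoothing; local alternatives; residuals.

## 1 Introduction

Populations with similar regression curves can still differ in how the response is dispersed around them. To study this, consider $k\ge2$ independent location-scale models

$$Y_j=m_j(X_j)+\sigma_j(X_j)\varepsilon_j,\qquad 1\le j\le k,$$

where $\varepsilon_j$ has mean 0 and variance 1 and is independent of $X_j$. The covariates have densities $f_j$ with a common support $R$. Given positive nonrandom functions $\pi_1,\dots,\pi_k$ adding up to one, put $\sigma_0^2=\sum_j\pi_j\sigma_j^2$. With $n$ the total sample size, we work under

$$H_{1,n}:\quad \sigma_j(x)/\sigma_0(x)=1+n^{-1/2}\delta_j(x)+o(n^{-1/2})\quad\text{uniformly on }R,\quad 1\le j\le k,$$

where the $\delta_j$ are continuous. The null hypothesis $\sigma_1=\dots=\sigma_k$ is a particular case.

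Pardo-Fernández, Jiménez-Gamero and El Ghouch (2014), henceforth PJE, proposed six tests that compare the residuals standardized by an estimator of $\sigma_j$ with those standardized by an estimator of $\sigma_0$. The limit laws of these tests are derived from their Theorem 4, on empirical distribution functions (ECDFs), and from its companion Theorem 7, on empirical characteristic functions (ECFs). This paper gives a simpler proof of both.

The difficulty is that an indicator function is applied to residuals computed from estimators that depend on the same data. PJE take this step from the proofs of Lemma 1 and Theorem 1 of Akritas and Van Keilegom (2001). There one bounds the estimators, their derivatives and the Hölder quotients of those derivatives, in order to place the estimators in a ball of smooth functions. One then uses the entropy of that ball and a central limit theorem under bracketing. Later work follows the same route; see Müller *et al.* (2007) and Neumeyer and Van Keilegom (2010).

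The closest treatment without entropy that we know is that of Müller *et al.* (2004). It concerns a smoothed ECDF in a homoscedastic model and uses an exponential inequality for degenerate U-statistics. For linear models with many parameters, the analogous problem was studied by Mammen (1996) and by Chen and Lockhart (2001). Chen *et al.* (2022) use the stability of an estimator as a substitute for entropy conditions in semiparametric moment problems.

Our argument also rests on stability. Rounding the errors to short cells hardly moves the estimators, yet given the rounded values the errors remain independent within their cells. Conditioning on a partition is an old device, and so are leaving one observation out and bounding indicators by monotonicity on a grid (see Koul, 2002, for the last). The contribution here is to combine them into a direct proof.

Section 2 defines the residuals. Sections 3 and 4 state the results for ECDFs and ECFs, and Section 5 concludes. The proofs are in the Appendix.

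Throughout, limits are taken as $n\to\infty$, and "whp" means with probability tending to one. The letter $C$ denotes a constant that may change from line to line, $I(\cdot)$ is an indicator, $|\cdot|$ is the modulus or the Euclidean norm, and $\mathrm i$ is the imaginary unit.

## 2 The test statistics

Population $j$ provides an iid sample $(X_{jl},Y_{jl})$, $1\le l\le n_j$, with errors $\varepsilon_{jl}$. We have $n=\sum_jn_j$ and $n_j/n\to p_j>0$. Let $w_{jl}(x)$ be either the Nadaraya–Watson or the local-linear weights, with kernel $K$ and bandwidth $h$, and write $K_h(x)=K(x/h)/h$. In both cases $\sum_lw_{jl}(x)=1$. The estimators are

$$\hat m_j=\sum_lw_{jl}Y_{jl},\qquad \hat\sigma_j^2=\sum_lw_{jl}Y_{jl}^2-\hat m_j^2,\qquad \hat\sigma_0^2=\sum_j\pi_j\hat\sigma_j^2,$$

and the two sets of residuals are

$$\hat\varepsilon_{jl}=\frac{Y_{jl}-\hat m_j(X_{jl})}{\hat\sigma_j(X_{jl})},\qquad \hat\varepsilon_{0jl}=\frac{Y_{jl}-\hat m_j(X_{jl})}{\hat\sigma_0(X_{jl})},\qquad 1\le l\le n_j.$$

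The proofs show that these are well defined whp. Denote their ECDFs by $\hat F_{\varepsilon_j}$ and $\hat F_{\varepsilon_{0j}}$, and their ECFs by $\hat\varphi_{\varepsilon_j}$ and $\hat\varphi_{\varepsilon_{0j}}$. The statistics of PJE are built from supremum and weighted $L_2$ norms of the differences $\hat F_{\varepsilon_j}-\hat F_{\varepsilon_{0j}}$ and $\hat\varphi_{\varepsilon_j}-\hat\varphi_{\varepsilon_{0j}}$, or of their weighted averages over $j$.

## 3 Asymptotics for ECDF-based test statistics

We use the following conditions.

**Assumption (A1):** For $1\le j\le k$,

- **(i)** $R$ is a compact interval;
- **(ii)** $f_j,m_j,\sigma_j,\pi_j$ have two continuous derivatives on $R$, and $f_j,\sigma_j$ are bounded away from zero there;
- **(iii)** $E(\varepsilon_j^4)<\infty$;
- **(iv)** $nh^4\to0$ and $nh^3/(\log n)^8\to\infty$;
- **(v)** $K$ is a bounded symmetric density with compact support.

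**Assumption (A2):** Each $\varepsilon_j$ has a continuously differentiable density $f_{\varepsilon_j}$, and $\sup_t(1+t^2)\{f_{\varepsilon_j}(t)+|f'_{\varepsilon_j}(t)|\}<\infty$.

Two conventions that PJE leave implicit are made explicit here. The compact support is an interval. Also, only $\sigma_j$ and $\pi_j$ may vary with $n$, and then the bounds in (ii), including those on the derivatives, are uniform in $n$.

With these conventions, Assumption A of PJE implies (A1) and (A2). Their kernel is twice continuously differentiable, hence bounded. Their conditions $nh^4\to0$ and $nh^{3+2\delta}/\log(1/h)\to\infty$ give $nh^3\ge h^{-2\delta}\ge n^{\delta/2}$ for large $n$. Their condition on the law of $Y_j$ given $X_j=x$, read at a single $x$, gives (A2).

Define $\Delta_j=2E\{\delta_j(X_j)\}$ and

$$Z_{n,j}=\sqrt{n_j}\sum_{v=1}^k\frac1{n_v}\sum_{l=1}^{n_v}\left\{I(v=j)-\pi_v(X_{vl})\frac{f_j(X_{vl})}{f_v(X_{vl})}\right\}(\varepsilon_{vl}^2-1).$$

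**Theorem 1** (PJE, Theorem 4) *Let (A1), (A2) and $H_{1,n}$ hold. For $1\le j\le k$, uniformly in $t\in\mathbb R$,*

$$\sqrt{n_j}\{\hat F_{\varepsilon_j}(t)-\hat F_{\varepsilon_{0j}}(t)\}=\tfrac12tf_{\varepsilon_j}(t)\,(p_j^{1/2}\Delta_j+Z_{n,j})+o_p(1).$$

The idea of the proof is to cut the error axis into cells of length about $\rho(1+|t|)$ near $t$, with $\rho$ slightly smaller than $\sqrt h$. The estimation errors are smaller than $\rho$, so for $t$ in the middle of a cell only the errors in that cell matter. Rounding all errors to their cells moves the estimators by about $\rho/\sqrt{nh}$, which is $o(n^{-1/2})$. Given the rounded errors, we may therefore treat the estimators as fixed, and the ECDF becomes a sum of independent indicators.

## 4 Asymptotics for ECF-based test statistics

No error density is needed in this section. Let $\varphi_{\varepsilon_j}$ be the characteristic function of $\varepsilon_j$.

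**Theorem 2** (PJE, Theorem 7, with a sign corrected) *Let (A1) and $H_{1,n}$ hold. For $1\le j\le k$,*

$$\sqrt{n_j}\{\hat\varphi_{\varepsilon_j}(t)-\hat\varphi_{\varepsilon_{0j}}(t)\}=-\tfrac12t\varphi'_{\varepsilon_j}(t)\,(p_j^{1/2}\Delta_j+Z_{n,j})+(|t|+t^2)R_j(t),$$

*where $\sup_t|R_j(t)|=o_p(1)$.*

The remainder has the form $tR_{1j}(t)+t^2R_{2j}(t)$ used by PJE, with $R_{1j}(t)=\operatorname{sgn}(t)R_j(t)$ and $R_{2j}=R_j$. Their discussion paper prints the opposite sign for $\Delta_j$. Its equations (19), (21) and (22) combine to give the sign above, and the limit laws in its Corollary 8 are unaffected.

## 5 Conclusions

Both expansions follow from the same three elementary lemmas. For the ECDF, one conditioning argument replaces the derivative estimates, the entropy bound and the bracketing theorem. For the ECF, one variance bound replaces the Hájek projections of one-sample and two-sample U-statistics. Local alternatives need no separate argument, since they enter as a small bias. The kernel is never differentiated, so the uniform and Epanechnikov kernels are also covered.

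## 6 Appendix

Assume (A1) and $H_{1,n}$, and fix $j$. Relabel the pooled observations and errors as $(X_l,Y_l,\varepsilon_l)$, $1\le l\le n$, and let $\mathcal S_v$ be the index set of sample $v$. **The index $i$ always ranges over $\mathcal S_j$.** Write $F$, $f$ and $\varphi$ for the distribution function, density and characteristic function of the errors in population $j$. After rescaling $h$, we may assume that $K$ vanishes outside $[-1,1]$.

Put

$$L=\log n,\qquad \rho=\sqrt h/L^2.$$

By (A1)(iv),

$$nh^2=o(\sqrt n),\qquad n^{-1/3}=o(h),\qquad h=o(\rho),\qquad L^4\rho\to0,\qquad L^2/(h\rho)=o(\sqrt n).\tag{1}$$

Let $S$ be a sum of independent centred variables, each bounded in absolute value by $s$, with $\operatorname{Var}S\le s^2$. Bernstein's inequality (Boucheron *et al.*, 2013, Chapter 2) gives $P(|S|>xs)\le2\exp\{-x^2/(2+2x/3)\}$, which is at most $2e^{-x}$ for $x\ge6$. A union bound yields the form that we use:

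**(B)** *Any polynomial (in $n$) number of such sums are all bounded in absolute value by $CLs$, with probability at least $1-1/n$.*

### 6.1 Preliminary results

For $l\in\mathcal S_v$, let $w_{il}$ be the weight of observation $l$ in $\hat m_v(X_i)$. Call a point of $R$ *inner* if it is at least $2h$ from the endpoints. The first lemma is a standard calculation; compare Section 4 of Müller *et al.* (2004).

**Lemma 3** *Whp, the following hold for all $i$, $v$ and $l\in\mathcal S_v$.*

*(a) No interval of length $h$ contains more than $Cnh$ covariates, and $|w_{il}|\le C(nh)^{-1}I(|X_l-X_i|\le h)$.*

*(b) If $X_i$ is inner, then $|\sum_{l\in\mathcal S_v}w_{il}(X_l-X_i)|\le Ch^2$.*

*(c) If $X_l$ is inner, then $|\sum_iw_{il}-n_jf_j(X_l)/\{n_vf_v(X_l)\}|\le Ch$.*

**Proof** For the count, cover $R$ by $O(1/h)$ intervals of length $h$ and apply (B) with $s=C\sqrt{nh}$.

Next let $S_{vr}(x)=n_v^{-1}\sum_{l\in\mathcal S_v}\{(X_l-x)/h\}^rK_h(X_l-x)$ for $r=0,1,2$. Take $x$ to be one of the covariates and condition on it. Its own term, if present, is $O(1/(nh))$. To the other terms apply (B) with $s=C/\sqrt{nh}$, for which $Ls=o(h)$. Thus whp, at all $n$ covariates,

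$$S_{vr}(x)=\int u^rK(u)f_v(x+hu)\,du+O(h).$$

By definition, $w_{il}=n_v^{-1}K_h(X_l-X_i)q_{il}$, where

$$q_{il}=\frac1{S_{v0}}\qquad\text{or}\qquad q_{il}=\frac{S_{v2}-S_{v1}\cdot(X_l-X_i)/h}{S_{v0}S_{v2}-S_{v1}^2},$$

with the $S_{vr}$ evaluated at $X_i$. The function $u\mapsto f_v(x+hu)$ is bounded away from zero on $[0,1]$ or on $[-1,0]$, and the moment matrix of $K$ on either interval is positive definite. So both denominators are bounded away from zero, which proves (a).

If $X_i$ is at least $h$ from the endpoints, then $S_{v0}=f_v(X_i)+O(h)$ and $S_{v1}=O(h)$. Hence $q_{il}=1/f_v(X_i)+O(h)$ whenever $|X_l-X_i|\le h$. The sum in (b) is therefore $hS_{v1}(X_i)/f_v(X_i)+O(h^2)=O(h^2)$. The sum in (c) is $(n_j/n_v)S_{j0}(X_l)\{1/f_v(X_l)+O(h)\}$, and $S_{j0}(X_l)=f_j(X_l)+O(h)$. □

By Chebyshev's inequality, we also have $|2n_j^{-1}\sum_i\delta_j(X_i)-\Delta_j|\le h$ whp. **From now on we condition on covariates satisfying this bound and Lemma 3.** This does not change the law of the errors. All estimates below are uniform over such covariates, so the $o_p$ and $O_p$ conclusions also hold unconditionally.

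Call a random vector $(u_i)$ *additive* if

$$u_i=\alpha_i+\sum_{l=1}^n\xi_{il},\qquad \xi_{il}=A_{il}\varepsilon_l+B_{il}(\varepsilon_l^2-1),$$

with nonrandom coefficients such that

$$|\alpha_i|\le Ch,\qquad \sum_i|\alpha_i|\le C\sqrt n,\qquad |A_{il}|+|B_{il}|\le\frac C{nh}I(|X_l-X_i|\le h).$$

Each $u_i$ involves at most $Cnh$ errors. The variable $u_i^\circ=u_i-\xi_{ii}$ is independent of $\varepsilon_i$, and

$$|u_i-u_i^\circ|\le C(1+\varepsilon_i^2)/(nh).\tag{2}$$

**Lemma 4** *If $(u_i)$ is additive, then*

*(a) $\max_i(|u_i|+|u_i^\circ|)=o_p(\rho)$;*

*(b) $\sum_iE(u_i^\circ)^2\le C/h$ and $\sum_i(1+\varepsilon_i^2)u_i^2=O_p(1/h)$;*

*(c) $E|\sum_ig(\varepsilon_i)u_i^\circ|^2\le Ch^{-1}\int|g|^2dF$ for every complex function $g$ with $\int g\,dF=0$.*

**Proof** (a) By (A1)(iii), $\max_l\varepsilon_l^2\le\sqrt n$ whp. Multiplying each $\xi_{il}$ by $I(\varepsilon_l^2\le\sqrt n)$ changes $Eu_i$ by $O(n^{-1/2})$. After this truncation and recentring, (B) applies with $s=C/(h\sqrt n)$, which also bounds $|\xi_{ii}|$. Finally, $h+Ls=o(\rho)$ by (1).

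(b) We have $\sum_i\alpha_i^2\le Ch\sqrt n\le C/h$ and $\sum_{i,l}E\xi_{il}^2\le C/h$. This gives the first bound and, by independence, $\sum_i(1+\varepsilon_i^2)(u_i^\circ)^2=O_p(1/h)$. By (2), whp,

$$\sum_i(1+\varepsilon_i^2)\xi_{ii}^2\le \frac{C\sqrt n}{(nh)^2}\sum_i(1+\varepsilon_i^2)^2=o_p(1/h).$$

(c) The variables $\alpha_ig(\varepsilon_i)$ and $g(\varepsilon_i)\xi_{il}$, $l\ne i$, are mutually orthogonal, except for the pairs indexed by $(i,l)$ and $(l,i)$. So the second moment is at most $(\sum_i\alpha_i^2+2\sum_{i,l}E\xi_{il}^2)\int|g|^2dF$. □

**Lemma 5** *Each of the two sets of residuals of sample $j$ has the form*

$$\tilde\varepsilon_i=\frac{\varepsilon_i-a_i}{(1+b_i-|e_i|^2)^{1/2}},\tag{3}$$

*where every coordinate of $z_i=(a_i,b_i,e_i)\in\mathbb R^{k+2}$ is additive. The $a_i$ are the same for both sets. If $b_i^1$ corresponds to $\hat\sigma_j$ and $b_i^0$ to $\hat\sigma_0$, then*

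$$n_j^{-1/2}\sum_i(b_i^1-b_i^0)=p_j^{1/2}\Delta_j+Z_{n,j}+o_p(1).\tag{4}$$

**Proof** For $l\in\mathcal S_v$, let $\mu_{il}=\{m_v(X_l)-m_v(X_i)\}/\sigma_v(X_i)$ and $\tau_{il}=\sigma_v(X_l)/\sigma_v(X_i)$. Put

$$a_{vi}=\sum_{l\in\mathcal S_v}w_{il}(\mu_{il}+\tau_{il}\varepsilon_l),\qquad c_{vi}=\sum_{l\in\mathcal S_v}w_{il}\{(\mu_{il}+\tau_{il}\varepsilon_l)^2-1\}.$$

Because the weights add up to one, at the point $X_i$ we have exactly

$$\hat m_v=m_v+\sigma_va_{vi},\qquad \hat\sigma_v^2=\sigma_v^2(1+c_{vi}-a_{vi}^2).$$

By Taylor's formula, $Ea_{vi}$ and $Ec_{vi}$ both have the form $\sum_{l\in\mathcal S_v}w_{il}\{\kappa_i(X_l-X_i)+O(h^2)\}$ with bounded $\kappa_i$. They are $O(h^2)$ at inner points, by Lemma 3(b), and $O(h)$ at the $O(nh)$ other points. Thus

$$\sum_i(|Ea_{vi}|+|Ec_{vi}|)=O(nh^2)=o(\sqrt n),\tag{5}$$

and $(a_{vi})$ and $(c_{vi})$ are additive. Representation (3) now holds with

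$$a_i=a_{ji},\qquad b_i=\sum_v\omega_{vi}(1+c_{vi})-1,\qquad e_i=(\omega_{vi}^{1/2}a_{vi})_{1\le v\le k}.$$

Here $\omega_{vi}=I(v=j)$ for $\hat\sigma_j$, and $\omega_{vi}=(\pi_v\sigma_v^2/\sigma_j^2)(X_i)$ for $\hat\sigma_0$. These vectors are additive, since the $\omega_{vi}$ are bounded and $\sum_v\omega_{vi}=1+O(n^{-1/2})$.

To prove (4), write

$$b_i^1-b_i^0=\Big\{1-\frac{\sigma_0^2}{\sigma_j^2}(X_i)\Big\}+\sum_v\Big\{I(v=j)-\frac{\pi_v\sigma_v^2}{\sigma_j^2}(X_i)\Big\}c_{vi}.$$

The first term equals $2n^{-1/2}\delta_j(X_i)+o(n^{-1/2})$, so it contributes $p_j^{1/2}\Delta_j+o(1)$ to (4).

Let $T$ be the sum over $i$ of the second term. By (5), $ET=o(\sqrt n)$. In $T$, the coefficient of $\varepsilon_l$ is $O(h)$ and that of $\varepsilon_l^2-1$ is $O(1)$. If $l\in\mathcal S_v$ and $X_l$ is inner, Lemma 3(c) shows that the latter coefficient is

$$\{I(v=j)-\pi_v(X_l)\}\frac{n_jf_j(X_l)}{n_vf_v(X_l)}+O(h).$$

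Up to $O(h)$, this is the coefficient of $\varepsilon_l^2-1$ in $\sqrt{n_j}Z_{n,j}$. Hence $T-\sqrt{n_j}Z_{n,j}$ has variance $O(nh^2+nh)=o(n)$, and (4) follows. □

### 6.2 Proofs of main results

**Proof of Theorem 1** We show that residuals of the form (3) satisfy, uniformly in $t$,

$$D(t):=\sum_i\{I(\tilde\varepsilon_i\le t)-I(\varepsilon_i\le t)\}=f(t)\sum_i(a_i+tb_i/2)+o_p(\sqrt n).\tag{6}$$

Subtracting the two instances of (6) and using (4) then gives the theorem.

For $z=(a,b,e)$ with $|z|\le1/4$, put

$$\psi(t,z)=a+t(1+b-|e|^2)^{1/2},\qquad H(t,z)=F\{\psi(t,z)\}.$$

By Lemma 4(a), whp all $z_i$ and $z_i^\circ$ lie in this ball, and then $\tilde\varepsilon_i\le t$ means $\varepsilon_i\le\psi(t,z_i)$. On the ball, $1+|\psi|$ is comparable to $1+|t|$, and the first two $z$-derivatives of $\psi$ are $O(1+|t|)$. So (A2) gives

$$|\partial_tH|\le C,\qquad |\partial_zH|\le\frac C{1+|t|},\qquad |H(t,z)-F(t)-f(t)(a+tb/2)|\le C|z|^2.\tag{7}$$

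Let $\lambda_i(t)=H(t,z_i)-F(t)$. Since $\sum_i|z_i|^2=O_p(1/h)=o_p(\sqrt n)$ by Lemma 4(b), it suffices to prove that

$$\sup_t\Big|D(t)-\sum_i\lambda_i(t)\Big|=o_p(\sqrt n).\tag{8}$$

*Step 1: cells.* Partition the line into the cells $(\sinh(r\rho),\sinh((r+1)\rho)]$, with $r$ ranging over either $\mathbb Z$ or $\mathbb Z+\frac12$. On the arsinh scale, every $t$ lies in the middle half of a cell of one of these two partitions. We may therefore fix one partition and consider only such $t$. Let $J$ denote the cell of $t$. Since $|\operatorname{arsinh}\psi(t,z)-\operatorname{arsinh}t|\le C|z|$, Lemma 4(a) shows that whp

$$\psi(t,z_i)\in J\quad\text{for all such }t\text{ and all }i.\tag{9}$$

Let $P_J=\int_JdF$ and $N_J=\sum_iI(\varepsilon_i\in J)$. Within a cell, $1+|t|$ varies by a bounded factor, and the length of the cell is at most $C\rho(1+|t|)$. Hence $P_J\le C\rho$, and

$$\sum_JE(N_J-n_jP_J)^4\le\sum_J(3n^2P_J^2+nP_J)\le Cn^2\rho.$$

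By Markov's inequality and (1), whp $N_J\le nP_J+\sqrt n/L$ for all $J$.

Under (9), $|D(t)|\le N_J$ and $|\sum_i\lambda_i(t)|\le nP_J$. This proves (8) for the cells with $nP_J<\sqrt n/L$. Call the other cells *heavy*, and assume from now on that $J$ is heavy. The fourth moment gives $(1+|t|)^4P_J\le C$ on $J$. Therefore, whp,

$$N_J\le2nP_J,\qquad 1+|t|\le Cn^{1/6}\ \text{ on }J,\qquad \#\{\text{heavy cells}\}\le CL/\rho.\tag{10}$$

*Step 2: conditioning on the rounded errors.* Round each error that lies in a heavy cell to the right endpoint of that cell, and leave the other errors unchanged. Let $\mathcal G$ be the $\sigma$-field generated by the resulting $n$ variables, and put $\bar z_i=E(z_i\mid\mathcal G)$.

Each coordinate of $z_i-\bar z_i$ is a sum of at most $Cnh$ independent centred terms $\xi_{il}-E(\xi_{il}\mid\mathcal G)$. Such a term vanishes unless $\varepsilon_l$ lies in a heavy cell. In that case, by (10) and (1), its modulus is at most

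$$C\rho(1+\varepsilon_l^2)/(nh)\le C\rho/\sqrt{nh}.$$

The left-hand bound shows that the sum has variance at most $C\rho^2/(nh)$. So (B) gives, whp,

$$\max_i|z_i-\bar z_i|\le CL\rho/\sqrt{nh}=C/(L\sqrt n).$$

Let $t'$ be a multiple of $1/n$ nearest to $t$. By (7), whp, for all $t$ and $i$,

$$|H(t,z_i)-H(t',\bar z_i)|\le\gamma,\qquad |F(t)-F(t')|\le\gamma,\qquad\text{where }\gamma=C/(L\sqrt n).\tag{11}$$

Given $\mathcal G$, the set $\{i:\varepsilon_i\in J\}$ is fixed, and the corresponding variables $F(\varepsilon_i)$ are independent and uniform on an interval of length $P_J$. Let $G_J$ be their distribution function. For a vector $y=(y_i)$, put

$$M_J(y)=\sum_{i:\,\varepsilon_i\in J}\big[I\{F(\varepsilon_i)\le y_i\}-G_J(y_i)\big].$$

If $\max_i|y_i-\bar y_i|\le\gamma$, monotonicity gives

$$|M_J(y)|\le\max_\pm|M_J(\bar y\pm\gamma)|+2\gamma N_J/P_J,$$

where $\pm\gamma$ is added to every coordinate.

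Take $\bar y=(H(t',\bar z_i))_i$ or $\bar y=(F(t'))_i$. These vectors are $\mathcal G$-measurable, as are the $N_J$. By (10), there are polynomially many pairs $(J,t')$, and $N_J\le Cn\rho$. Thus (B) applies to the sums $M_J(\bar y\pm\gamma)$ conditionally on $\mathcal G$, with $s=C\sqrt{n\rho}$. In view of (11), the values of $M_J$ at $(H(t,z_i))_i$ and at $(F(t))_i$ are both $O_p(L\sqrt{n\rho}+n\gamma)=o_p(\sqrt n)$, uniformly in $t$.

Almost surely, $\varepsilon_i\le x$ is equivalent to $F(\varepsilon_i)\le F(x)$ for all $x$. Subtracting the two values of $M_J$ and using (9), we obtain, uniformly in $t$,

$$D(t)=\frac1{P_J}\sum_{i:\,\varepsilon_i\in J}\lambda_i(t)+o_p(\sqrt n).\tag{12}$$

*Step 3: from one cell to the whole sample.* Let $g_J(x)=I(x\in J)/P_J-1$. By (12), it remains to show that $\sum_ig_J(\varepsilon_i)\lambda_i(t)=o_p(\sqrt n)$ uniformly in $t$. By (2), (7) and (10), replacing $z_i$ by $z_i^\circ$ in $\lambda_i(t)$ changes this sum by at most

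$$\frac C{nh(1+|t|)}\Big\{(1+t^2)\frac{N_J}{P_J}+\sum_i(1+\varepsilon_i^2)\Big\}=O_p(n^{1/6}/h)=o_p(\sqrt n).$$

After the replacement, (7) bounds the modulus of the sum by $C(|V_J|+W_J)$, where

$$V_J=\sum_ig_J(\varepsilon_i)z_i^\circ,\qquad W_J=\sum_i|g_J(\varepsilon_i)|\,|z_i^\circ|^2.$$

These depend on $t$ only through $J$. Moreover, $\int g_J\,dF=0$, $\int|g_J|\,dF\le2$ and $\int g_J^2\,dF\le1/P_J\le L\sqrt n$. Bound each maximum over the heavy cells by the corresponding sum. Lemma 4(b) and (c), the independence of $z_i^\circ$ and $\varepsilon_i$, and (1) give

$$E\max_J|V_J|^2\le\frac{CL}\rho\cdot\frac{L\sqrt n}h=o(n),\qquad E\max_JW_J\le\frac{CL}{\rho h}=o(\sqrt n).$$

This proves (8), and hence the theorem. □

**Proof of Theorem 2** For residuals of the form (3), Taylor's formula in $z_i$ gives, whp and for all $t$ and $i$,

$$e^{\mathrm it\tilde\varepsilon_i}=e^{\mathrm it\varepsilon_i}\{1-\mathrm it(a_i+\varepsilon_ib_i/2)\}+O\{(|t|+t^2)(1+\varepsilon_i^2)|z_i|^2\}.$$

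Put $u_i=b_i^1-b_i^0$ and $g_t(x)=\mathrm ixe^{\mathrm itx}-\varphi'(t)$. Subtract the two expansions and sum over $i$. By Lemma 4(b), uniformly in $t$,

$$n_j\{\hat\varphi_{\varepsilon_j}(t)-\hat\varphi_{\varepsilon_{0j}}(t)\}=-\frac t2\varphi'(t)\sum_iu_i-\frac t2\sum_ig_t(\varepsilon_i)u_i+(|t|+t^2)O_p(1/h).\tag{13}$$

By (2), the second sum differs from $Q(t)=\sum_ig_t(\varepsilon_i)u_i^\circ$ by at most $C(nh)^{-1}\sum_i(1+|\varepsilon_i|)^3=O_p(1/h)$.

Both $g_t$ and $\partial_tg_t$ are centred under $F$, with second moments bounded uniformly in $t$. Lemma 4(c) therefore gives $E|Q(t)|^2+E|Q'(t)|^2\le C/h$. The function $|Q(t)|^2/(1+t^2)$ vanishes at infinity, so it is bounded by the integral of the modulus of its derivative:

$$\sup_t\frac{|Q(t)|^2}{1+t^2}\le\int\frac{2|Q(t)|^2+|Q'(t)|^2}{1+t^2}\,dt=O_p(1/h).$$

Hence the last two terms of (13) are $(|t|+t^2)\,o_p(\sqrt n)$, uniformly in $t$. Dividing by $\sqrt{n_j}$ and applying (4) completes the proof. □

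## References

Akritas, M.G., Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scandinavian Journal of Statistics*, 28, 549–567.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, G., Lockhart, R.A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *The Annals of Statistics*, 29, 748–762.

Chen, Q., Syrgkanis, V., Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Koul, H.L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd ed. Springer.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *The Annals of Statistics*, 24, 307–335.

Müller, U.U., Schick, A., Wefelmeyer, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

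Müller, U.U., Schick, A., Wefelmeyer, W. (2007). Estimating the error distribution function in semiparametric regression. *Statistics & Decisions*, 25, 1–18.

Neumeyer, N., Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. *Journal of Multivariate Analysis*, 101, 1067–1078.

Pardo-Fernández, J.C., Jiménez-Gamero, M.D., El Ghouch, A. (2014). Tests for the equality of conditional variance functions in nonparametric regression. ISBA Discussion Paper 2014/42, Université catholique de Louvain. Journal version: *Electronic Journal of Statistics*, 9 (2015), 1826–1851. Theorem and equation numbers cited here refer to the discussion paper.
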